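# On the Connection between the Left Spectrum, the Right Spectrum and the Singular Values of a Quaternion Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what the left eigenvalues of a quaternion matrix imply about its right eigenvalues and singular values, when the order of the matrix is unrestricted and multiplicities are ignored. The answer depends on the Zariski closure $\widehat S$ of the left spectrum $S$ in the space of complex $2\times2$ matrices. We characterize all pairs of left and right spectra. Apart from sharing their real points, the two are related only in that every scalar matrix in $\widehat S$ gives a right eigenvalue. As an application, we show that the infimum of the Lipschitz constants of linear layers with left spectrum $S$ is the supremum of the smallest singular value over $\widehat S$. This can exceed the left spectral radius by an arbitrarily large factor. When the two spectra have a common point, we prescribe both of them together with the extreme singular values, subject only to strict forms of the necessary inequalities. The results follow from an exact formula for the distance to matrices with prescribed spectra.

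## 1 Introduction

Quaternion matrices represent linear operations on signals with several coupled channels, such as color images, and serve as layers of quaternion neural networks. Since quaternions do not commute, a matrix $A\in\mathbb H^{n\times n}$ has two spectra. The left spectrum $\sigma_l(A)$ comes from the equation $Ax=\lambda x$, and the right spectrum $\sigma_r(A)$ from $Ax=x\lambda$. The right spectrum is a finite union of similarity classes and can be computed by complex linear algebra [2].

Much less is understood about the left spectrum. Wood [3] proved that it is nonempty. Huang and So [4] determined it for $n=2$, and the case $n=3$ is studied in [5, 6]. Zhang [7] gave localization results. Liu and Kou [9] described it by real polynomial equations, and Sebek [10] recently gave a numerical method for it. The work closest to our question is that of Macías-Virgós, Pereira-Sáez and Tarrío-Tobar [8]. They single out the relation between the two spectra as an open problem, and prove inequalities between them for Hermitian and symplectic matrices.

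Sfikas and Retsinas [1] showed that this question matters for convolution. They obtain left eigenvalues of a circulant matrix from the Quaternion Fourier Transform. From these, labelled by frequency, they recover its singular values and hence its Lipschitz constant. They also point out that the connection between the two spectra is largely unknown for general matrices.

In this paper we determine that connection, at the level of sets and with no restriction on $n$. Regard a set $S\subset\mathbb H$ as a set of complex $2\times2$ matrices, and let $\widehat S$ be its Zariski closure. Put

$$
\operatorname{sh}(S)=\{t\in\mathbb C: tI_2\in\widehat S\},\qquad
\alpha(S)=\inf_{Z\in\widehat S}s_{\max}(Z),\qquad
\beta(S)=\sup_{Z\in\widehat S}s_{\min}(Z),
\tag{1}
$$

where $s_{\min},s_{\max}$ are the extreme singular values. We call $\operatorname{sh}(S)$ the *shadow* of $S$. Our contributions are as follows.

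1. We characterize the pairs of left and right spectra (cf. Theorem 3.7). A set $S$ and a finite nonempty union of similarity classes form such a pair exactly when $S$ is nonempty and real algebraic, $\beta(S)<\infty$, the two sets have the same real points, and the second contains $\operatorname{sh}(S)$.
2. We show that the shadow is a real constraint. It can force right eigenvalues that are similar to no left eigenvalue, or that are arbitrarily larger than all of them (cf. Examples 3.2, 3.3).
3. We give an exact formula for the distance from direct sums of copies of a matrix to the matrices with prescribed spectra, provided that these contain the original spectra (cf. Theorem 3.6).
4. We show that the left spectrum imposes $s_{\min}(A)\le\alpha(S)$ and $s_{\max}(A)\ge\beta(S)$. Every finite set satisfying these strictly is a possible set of singular values, except that it must contain $0$ exactly when $S$ does (cf. Theorem 4.3). In particular, $\beta(S)$ is the best lower bound on the Lipschitz constant that the left spectrum can give.
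5. When the two spectra have a common point, we prescribe both spectra and both extreme singular values at once, again under strict inequalities (cf. Theorem 4.2).

Section 2 discusses the obstacles and the tools we borrow. Section 3 treats the two spectra, and Section 4 applies the results to singular values. We conclude in Section 5. Notation and quoted results are collected in the Appendix.

## 2 Difficulties and Benefits of working with the left spectrum

The problem presents three main difficulties.

a) *No similarity invariance.* A change of basis alters the left spectrum, so canonical forms cannot be used to prescribe it.

b) *Four real variables.* The left spectrum is the real zero set of a polynomial in four variables, and it may contain curves and surfaces. A construction must create these and no other zeros.

c) *Coupled constraints.* Each block added to a matrix brings its own left eigenvalues, right eigenvalues and singular values. A block that corrects one of the three sets will usually spoil the others.

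The benefit of complexifying is that one polynomial then carries the information. Its zeros on $\mathbb H$ are the left eigenvalues, its scalar zeros give the right eigenvalues, and all of its zeros constrain the singular values. Controlling the norm becomes a matter of keeping zeros out of a matrix ball.

For that last step we use the contractive determinantal representations of Grinshpan, Kaliuzhnyi-Verbovetskyi, Vinnikov and Woerdeman [11]. We also use the approximate eigenvectors of triangular Toeplitz matrices, familiar from Reichel and Trefethen [12]. Singular value formulas for the distance to specified eigenvalues have a long history over $\mathbb C$; see for example [16].

## 3 Spectral sets: Left Spectrum, Right Spectrum and their connection

Let $\chi$ be the complex representation of quaternion matrices (cf. Appendix A). For $A\in\mathbb H^{n\times n}$ define

$$
P_A(Z)=\det\big(I_n\otimes Z-\chi(A)\big),\qquad Z\in\mathbb C^{2\times2}.
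$$

We record the right spectrum by the finite set $\tau(A)=\sigma_r(A)\cap\mathbb C$. Then

$$
\lambda\in\sigma_l(A)\iff P_A(\chi(\lambda))=0,\qquad\quad
t\in\tau(A)\iff P_A(tI_2)=0.
\tag{2}
$$

In particular, each spectrum of a block triangular matrix is the union of the corresponding spectra of its diagonal blocks.

### 3.1 Complexified Left Spectra

**Proposition 3.1.** *Every zero $Z$ of $P_A$ satisfies $s_{\min}(A)\le s_{\max}(Z)$ and $s_{\min}(Z)\le s_{\max}(A)$. If $\emptyset\ne S\subset\sigma_l(A)$, then $P_A$ vanishes on $\widehat S$, and therefore*

$$
\operatorname{sh}(S)\subset\tau(A),\qquad s_{\min}(A)\le\alpha(S),\qquad s_{\max}(A)\ge\beta(S).
$$

Proof: If $P_A(Z)=0$, there is a unit vector $x$ with $\chi(A)x=(I_n\otimes Z)x$. The norm of this vector lies both in $[s_{\min}(A),s_{\max}(A)]$ and in $[s_{\min}(Z),s_{\max}(Z)]$. This gives the first claim. By (2), $P_A$ vanishes on $\chi(S)$, hence on its Zariski closure. The rest follows from (1) and (2). $\square$

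These conditions are stronger than the familiar ones, namely that real left eigenvalues are right eigenvalues and that $s_{\min}(A)\le|\lambda|\le s_{\max}(A)$.

**Example 3.2.** Let $S$ be the circle $|\lambda-2\mathbf i|=1$ in $\mathbb C\subset\mathbb H$. Then $\widehat S$ is the irreducible conic

$$
\{\operatorname{diag}(z,z'):(z-2i)(z'+2i)=1\}.
$$

One of the two factors has modulus at most $1$, so $\beta(S)=3$. Setting $z=z'$ gives $\operatorname{sh}(S)=\{\pm\sqrt3\,i\}$. Thus every matrix with this circle among its left eigenvalues has the right eigenvalue $\sqrt3\,\mathbf i$. No point of the circle is similar to it, since the only pure quaternions on the circle are $\mathbf i$ and $3\mathbf i$.

**Example 3.3.** For $\eta\ge0$ consider the oval

$$
S_\eta=\{x+y\mathbf i:\ x,y\in\mathbb R,\ \ \eta^2(x^2+y^2)^2+x^2+2y^2=1\},
$$

which lies in the closed unit disc. With $\rho=x^2+y^2$, its equation becomes

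$$
x^2=\eta^2\rho^2+2\rho-1,\qquad y^2=1-\rho-\eta^2\rho^2.
$$

The right-hand sides have simple roots and no common root. Circling these roots changes the signs of $x$ and $y$ separately, so the complex curve is irreducible. Hence $\widehat S_\eta$ consists of the matrices $\operatorname{diag}(x+iy,x-iy)$ over all complex solutions. The two diagonal entries have product $\rho$.

If $\eta>0$, the larger entry has modulus at least $|x|\sim\eta|\rho|$ as $\rho\to\infty$. The smaller entry is therefore bounded, and $\beta(S_\eta)<\infty$. The shadow consists of the roots of $\eta^2t^4+t^2=1$, two of which have modulus greater than $1/\eta$. So this subset of the unit disc forces a right eigenvalue, and a norm, greater than $1/\eta$.

If $\eta=0$, both entries are $O(|\rho|^{1/2})$, so both tend to infinity and $\beta(S_0)=\infty$. The ellipse $S_0$ is contained in no left spectrum.

We now collect the necessary conditions. A pair $(S,T)$, with $S\subset\mathbb H$ and $T\subset\mathbb C$, is called **compatible** if:

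- **(C1)** $S$ is a nonempty real algebraic set and $\beta(S)<\infty$;
- **(C2)** $T$ is finite, nonempty and closed under conjugation;
- **(C3)** $\operatorname{sh}(S)\subset T$ and $T\cap\mathbb R\subset S$.

Since $S\cap\mathbb R\subset\operatorname{sh}(S)$, a compatible pair has $S\cap\mathbb R=T\cap\mathbb R$.

### 3.2 Quaternion Matrices of Order Two

We first construct small matrices that have one left eigenvalue and are otherwise flexible.

**Lemma 3.4.** *Let $x,y\in\mathbb H$ be such that $1,x,y$ are linearly independent over $\mathbb R$ and $x\perp y\mathbf i$. Then there are a column $u\in\mathbb H^{2\times1}$ and a row $v\in\mathbb H^{1\times2}$ with*

$$
\sigma_l(uv)=\{0\},\qquad vu=x,\qquad v\,\mathbf i\,u=y,\qquad \|uv\|_F^2=|x|^2+|y|^2.
$$

Proof: Put $c=(x-y\mathbf i)/2$ and $e=(x+y\mathbf i)/2$. By orthogonality,

$$
|c|^2=|e|^2=(|x|^2+|y|^2)/4>0.
$$

Choose a unit quaternion $\mu\in\mathbb R\mathbf j+\mathbb R\mathbf k$ with $c\perp e\mu$. This is possible because it is one linear condition on a plane. Set $d=-e\mu$, $u=(1,\mu)^T$ and $v=(c,d)$. Then $\|uv\|_F^2=2(|c|^2+|d|^2)=|x|^2+|y|^2$.

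Consider the real linear map $L(z)=vzu=cz+dz\mu$. Since $d\mu=e$ and $\mathbf i\mu=-\mu\mathbf i$, we have

$$
L(1)=c+e=x,\qquad L(\mathbf i)=(c-e)\mathbf i=y.
$$

The quaternion $\nu=c^{-1}d$ is pure and unit, and $L(z)=c(z+\nu z\mu)$. The map $z\mapsto\nu z\mu$ is an involution. Its two eigenspaces are exchanged by left multiplication with a pure unit orthogonal to $\nu$, so both have dimension two. Hence $L$ has rank two. Its range is $\mathbb Rx+\mathbb Ry$, which does not contain $1$.

Suppose that $uv\xi=\lambda\xi$ with $\lambda\neq0$ and $\xi\ne0$. Then $v\xi\ne0$ and $\xi=\lambda^{-1}u(v\xi)$. Multiplying by $v$ gives $L(\lambda^{-1})=1$, which is impossible. As $uv$ is singular, $\sigma_l(uv)=\{0\}$. $\square$

**Proposition 3.5.**

*(1) For any nonreal $a,w',w''\in\mathbb H$ there is $A\in\mathbb H^{2\times2}$ with $\sigma_l(A)=\{a\}$ and $\sigma_r(A)=[w']\cup[w'']$.*

*(2) If $0<s_1<|a|<s_2$, there is $A\in\mathbb H^{2\times2}$ with $\sigma_l(A)=\{a\}$ and singular values $s_1,s_2$.*

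Proof: (1) After a real translation, a positive scaling and conjugation by a unit quaternion, we may assume $a=\mathbf i$. Choose representatives of the two classes with $w'\in\mathbb R+\mathbb R\mathbf i$ and $w''\in\mathbb R+\mathbb R\mathbf j$. Put

$$
x=w'+w'',\qquad y=1-w'w''.
$$

The imaginary part of $x$ is nonzero and has no $\mathbf k$-component, while $y$ has a nonzero $\mathbf k$-component. So $1,x,y$ are independent.

The condition $x\perp y\mathbf i$ says that $\bar xy$ has no $\mathbf i$-component. Conjugating $w'$ and $w''$ by a common unit quaternion rotates the imaginary part of $\bar xy$ and preserves independence. We can therefore arrange this condition too.

Take $u,v$ from Lemma 3.4 and let $A=\mathbf iI+uv$. Then $\sigma_l(A)=\{\mathbf i\}$. For real $t$ we have $(t-\mathbf i)^{-1}=(t+\mathbf i)/(t^2+1)$, and Sylvester's determinant identity gives

$$
P_A(tI_2)=(t^2+1)^2\,\big|1-v(t-\mathbf i)^{-1}u\big|^2
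=|t^2+1-tx-y|^2
=|t-w'|^2\,|t-w''|^2.
$$

The complex roots of this polynomial are the complex representatives of $[w']$ and $[w'']$.

(2) Multiplying on the left by $a^{-1}$, we may assume $a=1$. Choose $x\in\mathbb C\setminus\mathbb R$ with $|1+x|=s_1s_2$, and put

$$
y=\sqrt{(1-s_1^2)(s_2^2-1)}\;\mathbf j.
$$

Lemma 3.4 applies, and $A=I+uv$ has left spectrum $\{1\}$. Moreover,

$$
\det\chi(A)=|1+x|^2=s_1^2s_2^2,\qquad
\|A\|_F^2=2+2\operatorname{Re}x+|x|^2+|y|^2=s_1^2+s_2^2.
$$

These two quantities determine the singular values. $\square$

### 3.3 Distance to Matrices with Prescribed Spectra

The next result is the main construction. We write $B^{\oplus k}$ for the direct sum of $k$ copies of $B$.

**Theorem 3.6.** *Let $(S,T)$ be compatible, and let $B\in\mathbb H^{m\times m}$ satisfy $\sigma_l(B)\subset S$ and $\tau(B)\subset T$. Put*

$$
E=\widehat S\cup\{tI_2:t\in T\},\qquad
\delta=\sup_{Z\in E}\,s_{\min}\big(I_m\otimes Z-\chi(B)\big).
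$$

*Then $\delta<\infty$ and*

$$
\inf\Big\{\|A-B^{\oplus k}\|:\ k\ge1,\ A\in\mathbb H^{km\times km},\ \sigma_l(A)=S,\ \tau(A)=T\Big\}=\delta.
$$

Proof: We have $s_{\min}(I_m\otimes Z-\chi(B))\le s_{\min}(Z)+\|B\|$, so $\delta<\infty$ by (C1) and (C2).

If $A$ has the prescribed spectra, then $I\otimes Z-\chi(A)$ is singular for every $Z\in E$, by Proposition 3.1 and (2). Hence $\|A-B^{\oplus k}\|\ge\delta$.

For the converse, fix $\varepsilon>\delta'>\delta$. We construct $A$ at distance less than $\varepsilon$.

*Step 1: the resolvent as a coordinate.* On $U=\{Z:P_B(Z)\ne0\}$ define

$$
R(Z)=\big(I_m\otimes Z-\chi(B)\big)^{-1}\in\mathbb C^{2m\times2m}.
$$

Put $\gamma(t)=R(tI_2)$ for $t\in\mathbb C\setminus\tau(B)$, and $\gamma(\infty)=0$. Let $\Gamma$ be the image of $\gamma$. It is closed, because $\|\gamma(t)\|\to\infty$ as $t$ approaches $\tau(B)$. Let $V$ be the Euclidean closure of $R(E\cap U)$.

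Both $V$ and $\Gamma$ are closures of constructible sets, so they are algebraic (Appendix B.1). Both are invariant under the conjugation $\#$ of Appendix A. Since $R$ is injective and matrix inversion is continuous, for $Z\in U$ we have

$$
R(Z)\in V\iff Z\in E,\qquad\quad R(Z)\in\Gamma\iff Z\text{ is scalar}.
\tag{3}
$$

Consider the balls

$$
\mathcal K=\{W:\|W\|\le1/\varepsilon\}\ \subset\ \Omega=\{W:\|W\|<1/\delta'\}.
$$

By the definition of $\delta$, the set $V$ is disjoint from $\Omega$. In particular $0\notin V$. Put $T'=T\setminus\tau(B)$. From (3) and the inclusion $\operatorname{sh}(S)\subset T$ we obtain

$$
V\cap\Gamma=\gamma(T').
\tag{4}
$$

*Step 2: a polynomial with the required scalar zeros.* For $b\in\tau(B)$, choose a unit eigenvector $x_b$ of $\chi(B)$ and put $\ell_b(W)=x_b^HWx_b$. Then $\ell_b(\gamma(t))=1/(t-b)$. Thus $\Gamma$ is a closed complex submanifold, on which $\ell_b$ is a coordinate.

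The bounded open set

$$
G=\{t\in\mathbb C:s_{\min}(tI-\chi(B))<\delta'\}
$$

contains $T$. Each of its components contains a point of $\tau(B)$, since otherwise the resolvent would violate the maximum principle there. For each $\theta\in T'$, choose a path in $G$ from $\theta$ to some $b_\theta\in\tau(B)$. Define

$$
p(W)=\prod_{\theta\in T'}\big(1+(b_\theta-\theta)\,\ell_{b_\theta}(W)\big),
\qquad\text{so that}\qquad
p(\gamma(t))=\prod_{\theta\in T'}\frac{t-\theta}{t-b_\theta}.
$$

We have $p(0)=1$, and the zeros of $p$ on $\Gamma$ are exactly $\gamma(T')$.

Each factor on the right has a holomorphic logarithm on the complement of its path in the Riemann sphere. Also, $\gamma(t)\in\Omega$ implies $t\notin G$. So $p$ has a holomorphic logarithm on $\Gamma\cap\Omega$. By Appendix B.2, this logarithm extends to a holomorphic function $h$ on $\Omega$.

*Step 3: removing the zeros from the ball.* By (4) and the Nullstellensatz, some power $p^N$ with $N\ge1$ lies in $\mathcal I(V)+\mathcal I(\Gamma)$. Hence there is a polynomial $f_0$ with

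$$
f_0=0\ \text{ on }V,\qquad f_0=p^N\ \text{ on }\Gamma.
\tag{5}
$$

Choose real generators $g_1,\dots,g_r$ of $\mathcal I(V\cup\Gamma)$. The function $e^{Nh}-f_0$ vanishes on $(V\cup\Gamma)\cap\Omega=\Gamma\cap\Omega$. By Appendix B.2,

$$
e^{Nh}=f_0+\sum_j h_jg_j
$$

with $h_j$ holomorphic on $\Omega$. Replace each $h_j$ by a Taylor polynomial that approximates it closely enough on $\mathcal K$. The result is a polynomial $f$ that still satisfies (5) and has no zeros on $\mathcal K$.

The ball $\mathcal K$ is compact and invariant under $\#$. For sufficiently small $\eta>0$, the real polynomial

$$
F=f f^{\#}+\eta\sum_j g_j^2
$$

therefore has no zeros on $\mathcal K$. Also $F(0)=1$, because $0\in\Gamma$. We claim that

$$
F(\gamma(t))=0\iff t\in T\qquad\qquad(t\in\mathbb C\setminus\tau(B)),
\tag{6}
$$

$$
F(R(\chi(\lambda)))=0\iff\lambda\in S\qquad(\lambda\in\mathbb H\setminus\sigma_l(B)).
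\tag{7}
$$

For (6), note that

$$
F(\gamma(t))=p(\gamma(t))^N\,\overline{p(\gamma(\bar t))}^{\,N},
$$

and that $T'$ is closed under conjugation.

For (7), put $W=R(\chi(\lambda))$. Then $W^\#=W$, so $F(W)=|f(W)|^2+\eta\sum_j g_j(W)^2$ is a sum of nonnegative terms. It vanishes exactly when $f(W)=0$ and $W\in V\cup\Gamma$. By (4) and (5), this happens exactly when $W\in V$. By (3), it is equivalent to $\chi(\lambda)\in E$. Finally, $\chi(\lambda)\in E$ is equivalent to $\lambda\in S$, because $S$ is algebraic and $T\cap\mathbb R\subset S$.

*Step 4: returning to a quaternion matrix.* Apply Appendix B.3 to $F$, after rescaling the ball. There are $k\ge1$ and $K\in\mathbb C^{2km\times2km}$ with

$$
\|K\|<\varepsilon,\qquad F(W)=\det\big(I-K(I_k\otimes W)\big).
$$

Since $F$ is real, the same identity holds with $K^\#$ in place of $K$. Write $K=\chi(X)+i\chi(Y)$ with quaternion matrices $X,Y$, and set

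$$
\Delta=\begin{pmatrix}X&-Y\\Y&X\end{pmatrix},\qquad
Q=\frac1{\sqrt2}\begin{pmatrix}I_{2km}&iI_{2km}\\I_{2km}&-iI_{2km}\end{pmatrix}.
$$

The unitary matrix $Q$ commutes with $I_{2km}\otimes Z$ and with $\chi(B^{\oplus2k})$. It satisfies $Q\chi(\Delta)Q^H=K\oplus K^\#$. In particular $\|\Delta\|=\|K\|<\varepsilon$.

Let $A=(B^{\oplus2k}+\Delta)\oplus B$. Then $\|A-B^{\oplus(2k+1)}\|<\varepsilon$, and

$$
P_A(Z)=P_B(Z)^{2k+1}\,F(R(Z))^2\qquad(Z\in U).
$$

Because of the last summand, the spectra of $A$ contain those of $B$. Outside the spectra of $B$, they are given by (6) and (7). Hence $\sigma_l(A)=S$ and $\tau(A)=T$. $\square$

The formula has a simple reading. A single point $Z\in E$ can be made a zero of $P_B$ by a complex perturbation of norm $s_{\min}(I_m\otimes Z-\chi(B))$. With enough copies of $B$, all of $E$ can be reached at essentially the cost of its worst point. The perturbation can be taken quaternionic, and it creates no unwanted eigenvalue of either kind.

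### 3.4 Connection of Left and Right Spectra

**Theorem 3.7.** *Let $S\subset\mathbb H$ and $T\subset\mathbb C$. There is a square quaternion matrix $A$, of some order, with $\sigma_l(A)=S$ and $\tau(A)=T$ if and only if $(S,T)$ is compatible.*

Proof: Suppose that $A$ exists. The set $S$ is nonempty by Wood's theorem [3] and algebraic by (2). Proposition 3.1 gives $\beta(S)<\infty$ and $\operatorname{sh}(S)\subset T$. Condition (C2) is standard, and $T\cap\mathbb R\subset S$ follows from (2).

Conversely, let $(S,T)$ be compatible. By Theorem 3.6 it suffices to find one matrix $B$ with $\sigma_l(B)\subset S$ and $\tau(B)\subset T$. If $T$ contains a real number $t$, take the $1\times1$ matrix $B=(t)$. Otherwise neither set has a real point. Choose $a\in S$ and $w\in T$, and apply Proposition 3.5(1) with $w'=w''=w$. $\square$

For instance, the circle of Example 3.2 is the entire left spectrum of a matrix whose entire right spectrum is $[\sqrt3\,\mathbf i]$.

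**Corollary 3.7.1.** *A finite nonempty set $S\subset\mathbb H$ and a finite nonempty union of similarity classes are the left and right spectra of one matrix if and only if they have the same real points.*

Proof: For finite $S$ we have $\widehat S=\chi(S)$. Hence $\beta(S)<\infty$ and $\operatorname{sh}(S)=S\cap\mathbb R$. $\square$

## 4 Application: Singular values & the Lipschitz Constant of a layer with given left spectrum

The Lipschitz constant of the linear layer $x\mapsto Ax$ is $s_{\max}(A)$. A pointwise convolution with channel matrix $A$, of the kind used in the networks of [1], acts as a direct sum of copies of $A$. It has the same spectra and the same set of singular values as $A$, so the results below apply to such layers.

We proceed in two stages. We first find matrices $B$ with controlled singular values for which the distance in Theorem 3.6 is small. We then adjust the singular values to exact targets.

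**Lemma 4.1.** *Let $a,\lambda\in\mathbb H$. Assume either that $b_->0$ and $|a|,|\lambda|\in(b_-,b_+)$, or that $a=0$, $b_-=0$ and $|\lambda|<b_+$. For every $\varepsilon>0$ there are an upper triangular matrix $B$ and a real unit vector $\xi$ such that:*

- *all diagonal entries of $B$ equal $a$;*
- *all singular values of $B$ lie in $[b_-,b_+]$;*
- $\|B\xi-\lambda\xi\|<\varepsilon$.

Proof: Let $J$ be the nilpotent upper shift of order $m$. For $0\le r<1$, let $\xi$ be the normalization of $(1,r,\dots,r^{m-1})^T$. Then $\|(J-r)\xi\|\le r^m$.

If $a=0$, choose $r\in(|\lambda|/b_+,1)$ and take $B=(\lambda/r)J$ with $m$ large.

Otherwise, work in a copy of $\mathbb C$ inside $\mathbb H$ that contains $a^{-1}\lambda$. The strip

$$
\log(b_-/|a|)<\operatorname{Re}\omega<\log(b_+/|a|)
$$

contains $0$ and a logarithm $\omega_0$ of $a^{-1}\lambda$. Choose a conformal map $\psi$ of the unit disc onto this strip with $\psi(0)=0$. Rotate the disc so that $\psi(r)=\omega_0$ for some $r\in[0,1)$. Put $\varphi=e^\psi$ and $B=a\,\varphi(J)$.

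The diagonal entries of $B$ equal $a$. For any bounded holomorphic $g$ on the disc, von Neumann's inequality gives $\|g(J)\|\le\sup|g|$. Applied to $\varphi$ and $1/\varphi$, it places the singular values of $B$ in $[b_-,b_+]$. Applied to the bounded function $g(z)=(\varphi(z)-\varphi(r))/(z-r)$, it gives

$$
\|B\xi-\lambda\xi\|=|a|\,\|g(J)(J-r)\xi\|\le|a|\,r^m\sup|g|.
$$

This tends to zero as $m\to\infty$. $\square$

**Theorem 4.2.** *Let $(S,T)$ be compatible, and assume that some element of $S$ is similar to an element of $T$. Put*

$$
\alpha_*=\min\Big\{\alpha(S),\ \min_{t\in T}|t|\Big\},\qquad
\beta_*=\max\Big\{\beta(S),\ \max_{t\in T}|t|\Big\}.
$$

*Every matrix with $\sigma_l(A)=S$ and $\tau(A)=T$ has $s_{\min}(A)\le\alpha_*$ and $s_{\max}(A)\ge\beta_*$.*

*Conversely, let $c_+>\beta_*$. Let $0<c_-<\alpha_*$ if $0\notin S$, and $c_-=0$ if $0\in S$. Then there is such a matrix with $s_{\min}(A)=c_-$ and $s_{\max}(A)=c_+$.*

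The two cases for $c_-$ are forced, since $A$ is singular exactly when $0\in S$. If $0\notin S$, then $0$ lies neither in the closed set $\widehat S$ nor in $T$, so $\alpha_*>0$.

Proof: The inequalities follow from Proposition 3.1, applied to the points of the set $E$ of Theorem 3.6.

For the converse, choose $a\in S$ similar to an element of $T$, taking $a=0$ if $0\in S$. Then $\alpha_*\le|a|\le\beta_*$. Choose $\varepsilon>0$ so small that $b_+=c_+-2\varepsilon$ exceeds $\beta_*$. If $a\ne0$, require also that $b_-=c_-+2\varepsilon$ is less than $\alpha_*$. If $a=0$, put $b_-=0$.

Take a finite $\varepsilon/2$-net in the compact shell

$$
\Lambda=\{\lambda\in\mathbb H:\alpha_*\le|\lambda|\le\beta_*\}.
$$

Apply Lemma 4.1, with error $\varepsilon/2$, to each point of the net. Let $B$ be the direct sum of the resulting matrices. Then $\sigma_l(B)=\{a\}$ and $\sigma_r(B)=[a]$, and the singular values of $B$ lie in $[b_-,b_+]$. For each $\lambda\in\Lambda$ there is a real unit vector $\xi$ with $\|B\xi-\lambda\xi\|\le\varepsilon$.

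Let $Z\in E$. Since $s_{\min}(Z)\le\beta_*$ and $s_{\max}(Z)\ge\alpha_*$, there is a unit vector $v\in\mathbb C^2$ with $\|Zv\|\in[\alpha_*,\beta_*]$. The real linear map $q\mapsto\chi(q)v$ is an isometry of $\mathbb H$ onto $\mathbb C^2$. So $Zv=\chi(\lambda)v$ for some $\lambda\in\Lambda$. For the corresponding real vector $\xi$,

$$
\big\|(\chi(B)-I\otimes Z)(\xi\otimes v)\big\|=\|B\xi-\lambda\xi\|\le\varepsilon.
$$

Thus $\delta\le\varepsilon$ in Theorem 3.6. That theorem gives a matrix $A_0$ with the prescribed spectra and with $\|A_0-B^{\oplus k}\|<2\varepsilon$. Its singular values lie in $[c_-,c_+]$.

It remains to attain the endpoints. We take $A=A_0\oplus D$, where $D$ is triangular with constant diagonal $a$ and extreme singular values $c_-,c_+$. This changes neither spectrum.

If $a=0$, take $D=\left(\begin{smallmatrix}0&c_+\\0&0\end{smallmatrix}\right)$. Otherwise define $g>0$ by $c_-c_+g^{\,n-2}=|a|^n$, with $n$ so large that $c_-<g<c_+$. By Horn's theorem (Appendix B.4), there is a complex triangular matrix with constant diagonal $|a|$ and singular values $c_+,g,\dots,g,c_-$. Multiplying it on the left by $a/|a|$ gives $D$. $\square$

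If the right spectrum is left free, no common point needs to be assumed, and the whole set of singular values can be prescribed.

**Theorem 4.3.** *Let $S$ satisfy (C1), and let $\Sigma\subset[0,\infty)$ be finite and nonempty with $\max\Sigma>\beta(S)$. Assume that $0<\min\Sigma<\alpha(S)$ if $0\notin S$, and that $\min\Sigma=0$ if $0\in S$. Then some square quaternion matrix has left spectrum $S$ and set of singular values $\Sigma$.*

Proof: Write $c_-=\min\Sigma$ and $c_+=\max\Sigma$. Choose $a\in S$, taking $a=0$ if $0\in S$.

The shadow of $S$ is an algebraic subset of $\mathbb C$ bounded by $\beta(S)$, so it is finite. It is closed under conjugation, and its real points belong to $S$. Hence

$$
T=\operatorname{sh}(S)\cup([a]\cap\mathbb C)
$$

is compatible with $S$. For this choice, $\alpha_*=\alpha(S)$ and $\beta_*=\beta(S)$. Theorem 4.2 gives a matrix $A_0$ with left spectrum $S$ and singular values $x_1,\dots,x_n\in[c_-,c_+]$.

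Suppose first that $a=0$. The matrix

$$
\begin{pmatrix}A_0&(c_+^2I-A_0A_0^H)^{1/2}\\0&0\end{pmatrix}
$$

has left spectrum $S$ and singular values $0$ and $c_+$. Its direct sum with the blocks $\left(\begin{smallmatrix}0&y\\0&0\end{smallmatrix}\right)$, $y\in\Sigma$, is the required matrix.

Now let $a\ne0$. Put

$$
x_j'=c_-c_+/x_j,\qquad z_j=(c_-^2+c_+^2-x_j^2-x_j'^2)^{1/2}.
$$

Since $x_j\in[c_-,c_+]$, the number $z_j$ is real and $x_j'\in[c_-,c_+]$. The matrix $\left(\begin{smallmatrix}x_j&z_j\\0&x_j'\end{smallmatrix}\right)$ has singular values $c_-$ and $c_+$.

For each number $y$ in the list formed by $x_1',\dots,x_n'$ and the elements of $\Sigma$, take a block with left spectrum $\{a\}$, as follows.

- If $y=|a|$, take the $1\times1$ block $(a)$.
- If $y<|a|$, take the block of Proposition 3.5(2) with singular values $y,c_+$.
- If $y>|a|$, take the block of Proposition 3.5(2) with singular values $c_-,y$.

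Let $D$ be the direct sum of these blocks. Its singular values are $x_1',\dots,x_n'$, followed by a list $y_1,\dots,y_q$ whose set of values is $\Sigma$. Take singular value decompositions

$$
A_0=U_1\operatorname{diag}(x)V_1^H,\qquad D=U_2\operatorname{diag}(x',y)V_2^H,
$$

and set

$$
A=(U_1\oplus U_2)
\begin{pmatrix}\operatorname{diag}(x)&\operatorname{diag}(z)&0\\0&\operatorname{diag}(x')&0\\0&0&\operatorname{diag}(y)\end{pmatrix}
(V_1\oplus V_2)^H.
$$

The middle factor has set of singular values $\Sigma$, and so does $A$. Moreover, $A$ is block upper triangular with diagonal blocks $A_0$ and $D$. Hence $\sigma_l(A)=S\cup\{a\}=S$. $\square$

**Corollary 4.3.1.** *If $S$ satisfies (C1), then, over square matrices of all orders,*

$$
\inf\{\|A\|:\sigma_l(A)=S\}=\beta(S).
$$

*If also $0\notin S$, the infimum of the condition numbers of these matrices is $\beta(S)/\alpha(S)$.*

Proof: Combine Proposition 3.1 with Theorem 4.3. $\square$

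*Discussion.* The computation in [1] uses the circulant structure of the layer and the frequency attached to each left eigenvalue. For a general layer, the set of left eigenvalues gives no upper bound on the Lipschitz constant, since every value above $\beta(S)$ occurs. It does give the lower bound $\beta(S)$, and no better one. By Example 3.3, the ratio of this bound to the left spectral radius can be arbitrarily large.

## 5 Conclusion

We have characterized the pairs of left and right spectra of quaternion matrices. We have also determined, apart from boundary cases, which sets of singular values can accompany a given left spectrum. In both problems, what the left spectrum implies can be read from its Zariski closure.

Three questions remain open. First, our constructions neither bound the order of the matrix nor prescribe multiplicities, and further constraints apply at a fixed order. Second, we have not decided when the bounds $\alpha(S)$ and $\beta(S)$ are attained. Third, Theorem 4.2 assumes that the two spectra meet. Adding one similarity class to the right spectrum always secures this without changing $\alpha_*$ or $\beta_*$, but we do not know whether the assumption can be removed.

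## Appendix

### A Notation conventions

We identify $\mathbb C$ with $\mathbb R+\mathbb R\mathbf i\subset\mathbb H$, and write $i$ when the imaginary unit multiplies a complex matrix. The similarity class of $q$ is $[q]=\{pqp^{-1}:p\ne0\}$. Orthogonality of quaternions refers to $\mathbb R^4$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $A^H$ is the conjugate transpose.

For $q=q_1+q_2\mathbf j$ with $q_1,q_2\in\mathbb C$, put

$$
\chi(q)=\begin{pmatrix}q_1&q_2\\-\bar q_2&\bar q_1\end{pmatrix},
$$

and apply $\chi$ entrywise to matrices. It preserves sums, products, adjoints and sets of singular values. The right spectrum of $A$ is the union of the classes of the eigenvalues of $\chi(A)$ [2]. Note that $\chi(t)=tI_2$ only when $t$ is real.

Every $W\in\mathbb C^{2n\times2n}$ is uniquely of the form $\chi(X)+i\chi(Y)$ with $X,Y\in\mathbb H^{n\times n}$. Define

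$$
W^\#=\chi(X)-i\chi(Y)=\chi(\mathbf jI)\,\overline W\,\chi(\mathbf jI)^{-1}.
$$

This conjugation is multiplicative and isometric, and its fixed points are the matrices $\chi(X)$.

For a polynomial $f$, put $f^\#(W)=\overline{f(W^\#)}$, and call $f$ *real* if $f^\#=f$. The ideal of polynomials vanishing on $Y$ is $\mathcal I(Y)$. It has real generators whenever $Y$ is invariant under $\#$.

The set $\widehat S$ is the common zero set of $\mathcal I(\chi(S))$, and it is invariant under $\#$. A set $S\subset\mathbb H=\mathbb R^4$ is real algebraic exactly when $\chi^{-1}(\widehat S)=S$.

### B Preliminaries on Complex Geometry and Matrix Theory

**B.1 (Chevalley).** The image of a complex constructible set under a regular map is constructible. The Euclidean and Zariski closures of a complex constructible set coincide.

**B.2 (Cartan, Serre [14, 15]).** Let $\Omega\subset\mathbb C^d$ be open and convex. Every holomorphic function on a closed complex submanifold of $\Omega$ extends holomorphically to $\Omega$. If $Y\subset\mathbb C^d$ is algebraic and $g_1,\dots,g_r$ generate $\mathcal I(Y)$, then every holomorphic function on $\Omega$ that vanishes on $Y\cap\Omega$ equals $\sum_jh_jg_j$, with $h_j$ holomorphic on $\Omega$.

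**B.3 ([11, Theorem 3.1]).** Let $F$ be a polynomial on $\mathbb C^{d\times d}$ with $F(0)=1$ and no zeros in $\{\|W\|\le1\}$. Then

$$
F(W)=\det\big(I-K(I_k\otimes W)\big)
$$

for some $k\ge1$ and some complex matrix $K$ with $\|K\|<1$. The statement in [11] is for irreducible $F$, with the tensor factors in the opposite order. The form given here follows by a permutation and by taking direct sums over the irreducible factors, each normalized to equal $1$ at the origin.

**B.4 (Horn [13]).** Let $s_1\ge\dots\ge s_n>0$ and $d_1\ge\dots\ge d_n>0$. Suppose that $d_1\cdots d_k\le s_1\cdots s_k$ for every $k$, with equality for $k=n$. Then some complex triangular matrix has diagonal entries $d_1,\dots,d_n$ and singular values $s_1,\dots,s_n$. The inequalities hold, in particular, when every $d_j$ equals the geometric mean of $s_1,\dots,s_n$.
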